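\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\N}{\mathcal{N}}
\newcommand{\JLM}{\hat{\mathcal{J}}_{\mathrm{LM}}}

\title{Consistency of graphon-based change-point detection\\ via one inner-product bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of Zhao, Chen and Lin for modified neighborhood smoothing (MNBS) and for change-point detection based on it. The proof rounds the link probability matrix to a matrix with repeated rows. A single bound on inner products then controls both the choice of neighbors and the error of their average, so no bias-variance decomposition is needed. We obtain the MNBS error bound in full, with explicit constants. The change-point theorem needs a correction: we show by an example that its rule of reporting all large local maximizers can count one change twice. We keep the scan statistic and the threshold, repair only this reporting rule, and prove the original conclusion under the original assumptions.
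\end{abstract}

\section{Introduction}

A network observed over time carries two kinds of replication: the same pair of nodes is seen repeatedly, and different nodes may connect in similar ways. Zhao, Chen and Lin \cite{ZCL} use both to locate abrupt changes. Their MNBS estimator averages over time and then over similar nodes, and their detector compares the estimates from two adjacent windows. Their main result, the consistency of this detector \cite[Theorem 4.1]{ZCL}, rests on an error bound for MNBS \cite[Theorem 3.2]{ZCL}. Most of their proof is devoted to that bound.

This paper simplifies the whole argument. The key observation is that MNBS can be analyzed entirely through inner products. Write $a_j$ for the rows of the averaged adjacency matrix and $p_j$ for their means. The neighborhood $\N_i$ of node $i$ is chosen from the numbers $\ip{a_j}{a_k}$, and the squared error in row $i$ is
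\[
\frac{1}{|\N_i|^2}\sum_{j,k\in\N_i}\ip{a_j-p_i}{a_k-p_i}.
\]
These are the same inner products with the origin moved to $p_i$, and one application of the bounded differences inequality handles both origins. We compare them with the inner products of a matrix in which each row is repeated many times. For that matrix the similarity measure of MNBS bounds every term of the sum directly.

The change-point theorem of \cite{ZCL} is false if read literally, for a reason unrelated to the error bound. The detector reports every local maximizer above the threshold, and one change can produce two of them (Proposition \ref{prop:counter}). We therefore prove the theorem for a rule that reports once per group of threshold exceedances. The model, assumptions, estimator, statistic, threshold and conclusion are all retained. We also give conditions under which local maximizers do work.

Section \ref{sec:related} reviews earlier work. Sections \ref{sec:mnbs} and \ref{sec:cp} state the results on estimation and on detection, Section \ref{sec:example} presents the example, and Section \ref{sec:conclusion} concludes. All proofs are in the supplementary material, Section \ref{sec:proofs}.

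\section{Related work}\label{sec:related}

We discuss graphon estimation first and change-point detection second.

Neighborhood smoothing is due to Zhang, Levina and Zhu \cite{ZLZ}, and \cite{ZCL} extends their proof to repeated observations. That proof counts the nodes near each latent position and shows that selected neighbors have close mean rows. It then splits the error into bias and variance, and bounds the squared and the cross terms of the variance separately. We keep two ideas of \cite{ZLZ}: nodes with nearby latent positions bound the selection quantile, and such a node can stand in for one that the similarity measure excludes. Rounding a graphon to blocks is also a standard device \cite{GLZ}, and refined partitions appear in the analysis of a variant of neighborhood smoothing in \cite{EBW}. Recent papers adapt the estimator to smoothly varying networks \cite{LLR}, multi-layer networks \cite{HHJL}, edge-wise inference \cite{AK} and directed block models \cite{AQ}. The proof in \cite{AQ} benefits from exactly repeated rows, but still treats bias and noise separately. Our contribution is to merge these steps into one estimate.

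Thresholding the local maximizers of a window statistic is the screening and ranking algorithm of Niu and Zhang \cite{NZ}, which \cite{ZCL} adapts. As in \cite{ZCL}, we examine the statistic only at change-points and at times far from them. Reporting one estimate per region of exceedances is familiar from moving sum procedures \cite{EK}. Our rule is a simple version of that idea which requires no extra spacing between changes.

\section{Modified neighborhood smoothing}\label{sec:mnbs}

Let $f:[0,1]^2\to[0,1]$ be symmetric, possibly depending on $n$. Draw independent uniform positions $\xi_1,\dots,\xi_n$ in $[0,1]$ and put $P_{ij}=f(\xi_i,\xi_j)$. We observe symmetric matrices $A^{(1)},\dots,A^{(T)}$. Given the positions, the entries $A^{(t)}_{ij}$, $i\le j$, $t\le T$, are independent Bernoulli$(P_{ij})$ variables.

\begin{definition}[Piecewise Lipschitz graphons \cite{ZLZ,ZCL}]\label{def:class}
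We write $f\in\mathcal F_{\delta;L}$ if there are breakpoints $0=x_0<\dots<x_K=1$, with all gaps larger than $\delta$, such that $f$ is $L$-Lipschitz in each argument on every rectangle $[x_s,x_{s+1})\times[x_t,x_{t+1})$.
\end{definition}

Inner products and norms on $\mathbb R^n$ are normalized throughout:
\[
\ip xy=\frac1n\sum_l x_ly_l,\qquad \|x\|^2=\ip xx,\qquad \|x\|_1=\frac1n\sum_l|x_l|,\qquad
d_{2,\infty}(P,Q)=\max_i\|P_{i\cdot}-Q_{i\cdot}\|.
\]
Let $a_i$ and $p_i$ be the $i$th rows of $\bar A=T^{-1}\sum_tA^{(t)}$ and of $P$. MNBS measures the dissimilarity of two nodes by
\[
\tilde d^2(i,j)=\max_{k\ne i,j}|\ip{a_i-a_j}{a_k}|.
\]
For $q\in(0,1)$, the neighborhood $\N_i$ consists of all $j\ne i$ for which $\tilde d(i,j)$ is at most the $q$th quantile, that is, the $\lceil q(n-1)\rceil$th smallest, of these $n-1$ values. The normalization does not affect this set. The estimator $\tilde P$ has rows
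\[
\tilde p_i=\frac1{|\N_i|}\sum_{j\in\N_i}a_j .
\]
Its rate is
\begin{equation}\label{eq:rate}
r=r(n,T)=\max\Big\{\frac{\log n}{n},\ \Big(\frac{\log n}{nT}\Big)^{1/2}\Big\},
\qquad\text{so that}\qquad nr\ge\log n,\quad nTr^2\ge\log n .
\end{equation}
This is the quantity $\log n/(n^{1/2}\omega)$ of \cite{ZCL}, where $\omega=\min\{n^{1/2},(T\log n)^{1/2}\}$.

\begin{theorem}[Error bound for MNBS]\label{thm:mnbs}
Fix $L,B_0,\gamma>0$, and put $c=2(B_0+\gamma+4)$ and $C=18\sqrt{\gamma+4}+72Lc+1/B_0$. If $n\ge5$, $T\ge1$ and $cr\le\delta<1$, then MNBS with $q=B_0r$ satisfies
\[
\sup_{f\in\mathcal F_{\delta;L}}\PP\big(d_{2,\infty}(\tilde P,P)^2\ge Cr\big)\le n^{-\gamma}.
\]
\end{theorem}

Theorem 3.2 of \cite{ZCL} assumes $\delta/r\to\infty$, which gives $\delta\ge cr$ for all large $n$. It is therefore contained in Theorem \ref{thm:mnbs}.

\begin{remark}[Unequal distributions]\label{rem:mean}
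The proof does not need the $A^{(t)}$ to be identically distributed. It uses only that, given the positions, their entries are independent and $\bar A$ has mean $P$.
\end{remark}

\begin{remark}[Comparison of proofs]
The proof in \cite{ZCL} applies Bernstein's inequality five times, bounds the variances of three kinds of products, and ends by reconciling constraints on five auxiliary constants. Ours uses one binomial tail bound and one bounded differences bound. The only variance it needs is that of an entry of $\bar A$.
\end{remark}

\section{Multiple change-point detection with MNBS}\label{sec:cp}

Now let $0=\tau_0<\tau_1<\dots<\tau_J<\tau_{J+1}=T$, with $J\ge0$ unknown. For $\tau_{j-1}<t\le\tau_j$, the matrix $A^{(t)}$ has link probabilities $P^{(t)}=P_j$, generated as above from some $f_j\in\mathcal F_{\delta;L}$. The breakpoints may vary with $j$. The latent positions of different segments may be shared, independent or coupled in any other way.

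\subsection{The screening and thresholding algorithm}

Fix $B_0,D_0,\delta_0>0$ and a window length $h\ge1$, and set
\[
r_h=r(n,h),\qquad q=B_0r_h,\qquad \Delta_D=D_0(\log n)^{\delta_0}r_h .
\]
In \cite{ZCL} it is assumed that $h\log n\le n$. Then $r_h=(\log n/(nh))^{1/2}$, and $q$ and $\Delta_D$ are exactly the values used there. We do not need this restriction.

\medskip\noindent\textbf{\textit{Screening}}: For $t=h,\dots,T-h$, apply MNBS to the times $t-h+1,\dots,t$ and to the times $t+1,\dots,t+h$. Let $D(t)$ be the squared $d_{2,\infty}$ distance between the two estimates.

\medskip\noindent\textbf{\textit{Thresholding}}: Call $t$ an \emph{alarm} if $D(t)>\Delta_D$. Start with $t_1=h$. Given $t_j$, let $s_j$ be the first alarm at or after $t_j$, and stop if there is none. Report a maximizer $\hat\tau_j$ of $D$ among the screened times in $[s_j,s_j+h)$, and resume from $t_{j+1}=s_j+2h$. Let $\hat J$ be the number of reported times.

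\medskip
The rule in \cite{ZCL} instead reports the set $\JLM$ of all alarms $x$ with $D(x)\ge D(t)$ whenever $|t-x|<h$. This is the only difference between the two procedures.

\subsection{Theoretical guarantee}

Let $D^*=\min_{1\le j\le J+1}(\tau_j-\tau_{j-1})$ be the length of the shortest segment. Let $\Delta^j=d_{2,\infty}(P_j,P_{j+1})^2$ and $\Delta^*=\min_{1\le j\le J}\Delta^j$, with $\Delta^*=\infty$ if $J=0$. The constants $L,B_0,D_0,\delta_0$ are fixed, and all other model parameters, as well as $h$, may depend on $n$.

\begin{theorem}[Consistency of change-point detection]\label{thm:cp}
Suppose that $T/n^\gamma\to0$ for some $\gamma>0$, that $h<D^*/2$, that $\delta/r_h\to\infty$, and that $\liminf_n\Delta^*/\Delta_D>1$. Then
\begin{equation}\label{eq:goal}
\PP\big(\hat J=J\ \text{ and }\ |\hat\tau_j-\tau_j|<h\text{ for }j=1,\dots,J\big)\to1 .
\end{equation}
\end{theorem}

Since $\Delta^*$ depends on the latent positions, the last assumption may be read almost surely, or as $\PP(\Delta^*\ge\kappa\Delta_D)\to1$ for some $\kappa>1$. The proof covers both readings.

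The next result is not needed for Theorem \ref{thm:cp}. It records what the same argument gives for the rule of \cite{ZCL}.

\begin{proposition}[Local maximizers]\label{prop:lm}
Under the assumptions of Theorem \ref{thm:cp}, with probability tending to one, every point of $\JLM$ is at distance less than $h$ from a change-point. Moreover, \eqref{eq:goal} holds for $\JLM$ in each of the following cases:
\begin{enumerate}
\item[(a)] $h=1$;
\item[(b)] the segments share their latent positions and breakpoints, $D^*\ge3h$, and ties in $D$ are resolved in favor of the earlier time.
\end{enumerate}
\end{proposition}

\section{A synthetic network with a double detection}\label{sec:example}

The proof in \cite{ZCL} argues that each reported time is near exactly one change, and that each change is near some reported time. This leaves open that two reported times belong to the same change. The following community switching model shows that this can happen.

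Take $T=2n$, one change at $\tau=n$, and $h=2$. Let $f_1$ and $f_2$ be three-block graphons with the same block matrix
\[
\Lambda=\frac1{10}\begin{pmatrix}5&4&3\\4&3&3\\3&3&5\end{pmatrix}.
\]
The interior breakpoints are $1/3$ and $2/3$ for $f_1$, and $1/3-n^{-3/4}$ and $2/3$ for $f_2$. Both segments use the same latent positions, so about $n^{1/4}$ nodes move from the first block to the second.

\begin{proposition}[Double detection]\label{prop:counter}
For any $B_0,D_0,\delta_0>0$, this model satisfies the assumptions of Theorem \ref{thm:cp} and of \cite[Theorem 4.1]{ZCL}, but $\PP(\JLM=\{\tau-1,\tau+1\})\to1$.
\end{proposition}

In the window that straddles the change, the moving nodes are too few to fill a neighborhood, and MNBS matches them to the third block. This makes the statistic larger on both sides of the change than at the change itself.

\section{Conclusion}\label{sec:conclusion}

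Neighbor selection and estimation error in MNBS are governed by one family of inner products, and treating them together removes the separate analysis of the variance. Consistent detection then follows from windows that contain no change. The estimator can be inconsistent on the other windows, so the reporting rule should not rely on the shape of the statistic there.

\section{Supplementary material: proofs}\label{sec:proofs}

We quote one standard inequality.

\begin{proposition}[Bounded differences inequality \cite{McD}]\label{prop:mcd}
Let $F$ be a function of at most $N$ independent variables, such that changing any one of them changes $F$ by at most $\beta$. Then $\PP(|F-\EE F|\ge s)\le2\exp\{-2s^2/(N\beta^2)\}$ for all $s>0$.
\end{proposition}

We also use that, for $x,y,x',y'\in[-1,1]^n$,
\begin{equation}\label{eq:lip}
|\ip xy-\ip{x'}{y'}|=|\ip{x-x'}{y}+\ip{x'}{y-y'}|\le\|x-x'\|_1+\|y-y'\|_1 .
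\end{equation}

\begin{lemma}[Inner products]\label{lem:ip}
Let $A^{(1)},\dots,A^{(T)}$ be symmetric, with independent Bernoulli entries on and above the diagonal. Put $p_j=\EE a_j$ for $1\le j\le n$, and $p_0=0$. With probability at least $1-4n^{-\gamma-1}$, for all $0\le i\le n$ and $1\le j,k\le n$,
\[
|\ip{a_j-p_i}{a_k-p_i}-\ip{p_j-p_i}{p_k-p_i}|\le2\sqrt{\gamma+4}\,r+\frac{\mathbf 1\{j=k\}}{4T}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ip}]
Let $F=\ip{a_j-p_i}{a_k-p_i}$. Then
\[
\EE F-\ip{p_j-p_i}{p_k-p_i}=\frac1n\sum_l\operatorname{Cov}(\bar A_{jl},\bar A_{kl}).
\]
If $j\ne k$ this is zero, because $\{j,l\}$ and $\{k,l\}$ are different pairs for every $l$. If $j=k$ it lies in $[0,1/(4T)]$.

The variable $F$ depends on at most $2nT$ independent entries. Changing one of them moves at most one coordinate in each row of $\bar A$, by at most $1/T$. By \eqref{eq:lip} it moves $F$ by at most $2/(nT)$. Proposition \ref{prop:mcd} and \eqref{eq:rate} give
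\[
\PP\big(|F-\EE F|\ge2\sqrt{\gamma+4}\,r\big)\le2e^{-(\gamma+4)nTr^2}\le2n^{-\gamma-4}.
\]
There are at most $2n^3$ triples $(i,j,k)$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mnbs}]
\emph{Rounding.} Since $\delta\ge cr$, we can cut each interval $[x_s,x_{s+1})$ into cells with lengths in $[cr,2cr]$. There are at most $1/(cr)\le n$ cells. The number $X$ of positions in a given cell is binomial, with $\EE e^{-X}\le(1-cr/2)^n\le e^{-cnr/2}$. By Markov's inequality and \eqref{eq:rate},
\[
\PP(X\le qn+2)\le e^{qn+2-cnr/2}=e^{2-(\gamma+4)nr}\le n^{-\gamma-2}.
\]
Apply Lemma \ref{lem:ip} conditionally on the positions. Outside an event of probability at most $5n^{-\gamma-1}\le n^{-\gamma}$, its conclusion holds and every cell contains more than $qn+2$ nodes. The rest of the proof is deterministic.

Choose one node in each cell. Let $b_i$ be the row of $P$ of the node chosen in the cell of $i$, and let $b_0=0$. The Lipschitz condition gives $\|p_i-b_i\|_1\le2Lcr$. Put $\varepsilon=(2\sqrt{\gamma+4}+8Lc)r$. By Lemma \ref{lem:ip} and \eqref{eq:lip}, for all $0\le i\le n$ and $1\le j,k\le n$,
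\begin{equation}\label{eq:key}
|\ip{a_j-p_i}{a_k-p_i}-\ip{b_j-b_i}{b_k-b_i}|\le\varepsilon+\frac{\mathbf 1\{j=k\}}{4T}.
\end{equation}

\emph{Selection.} For nodes $i\ne j$ let $\rho(i,j)=\max_{1\le k\le n}|\ip{b_j-b_i}{b_k}|$. Each of the vectors $b_1,\dots,b_n$ occurs at least three times, so excluding $k=i,j$ does not change this maximum. Hence \eqref{eq:key}, with the origin $p_0=b_0=0$, gives
\[
|\tilde d^2(i,j)-\rho(i,j)|\le2\varepsilon .
\]
More than $qn+1$ other nodes $j$ share the cell of $i$. They have $\rho(i,j)=0$ and so $\tilde d^2(i,j)\le2\varepsilon$. By the definition of the quantile, every $j\in\N_i$ has $\tilde d^2(i,j)\le2\varepsilon$, and thus $\rho(i,j)\le4\varepsilon$.

\emph{Averaging.} For $j,k\in\N_i$ we now have $\ip{b_j-b_i}{b_k-b_i}\le2\rho(i,j)\le8\varepsilon$. So \eqref{eq:key}, with the origin $p_i$, gives
\[
\|\tilde p_i-p_i\|^2=\frac1{|\N_i|^2}\sum_{j,k\in\N_i}\ip{a_j-p_i}{a_k-p_i}\le9\varepsilon+\frac1{4T|\N_i|}.
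\]
Finally $|\N_i|\ge q(n-1)\ge B_0nr/2$, so by \eqref{eq:rate} the last term is at most $r/(2B_0\log n)<r/B_0$. Thus $\|\tilde p_i-p_i\|^2<Cr$ for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cp}]
Apply Theorem \ref{thm:mnbs} to each window of $h$ consecutive times that lies within one segment. For large $n$, with probability at least $1-Tn^{-\gamma}\to1$, all these estimates have $d_{2,\infty}$ error at most $\sqrt{Cr_h}$.

Call a screened time \emph{flat} if its distance from every change-point is at least $h$. If $t$ is flat or is a change-point, each of its two windows lies within one segment. For all such $t$ the triangle inequality gives
\begin{equation}\label{eq:pure}
\big|\sqrt{D(t)}-d_{2,\infty}(P^{(t)},P^{(t+1)})\big|\le\eta,\qquad\text{where }\eta=2\sqrt{Cr_h}=o\big(\sqrt{\Delta_D}\big).
\end{equation}
By the assumption on $\Delta^*$, with probability tending to one, every change-point is an alarm and no flat time is an alarm.

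On this event we show by induction that $\tau_{j-1}+h\le t_j\le\tau_j$ for $j=1,\dots,J+1$. This holds for $t_1=h$. Suppose that it holds for some $j\le J$. The times in $[\tau_{j-1}+h,\tau_j-h]$ are flat and $\tau_j$ is an alarm, so $\tau_j-h<s_j\le\tau_j$. Hence
\[
|\hat\tau_j-\tau_j|<h\qquad\text{and}\qquad\tau_j+h<t_{j+1}\le\tau_j+2h<\tau_{j+1},
\]
which completes the induction. All screened times from $t_{J+1}$ on are flat, so $\hat J=J$.
\end{proof}

Both theorems are now proved. The two remaining proofs concern only the local maximizer rule.

\begin{proof}[Proof of Proposition \ref{prop:lm}]
Work on the event of the preceding proof. The first claim holds because no flat time is an alarm. If $h=1$, then $\JLM$ is the set of all alarms, and every screened time is flat or a change-point. This gives (a).

In case (b), the mean of $\bar A$ over any window is generated by a convex combination of graphons with common breakpoints, which again lies in $\mathcal F_{\delta;L}$. By Remark \ref{rem:mean} we may include all windows in the union bound. On $Z_j=\{t:|t-\tau_j|<h\}$ this gives
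\[
\big|\sqrt{D(t)}-(1-|t-\tau_j|/h)\sqrt{\Delta^j}\big|\le\eta .
\]
Since $D^*\ge3h$, the screened times outside $Z_j$ but within $h$ of it are flat. So the earliest maximizer of $D$ on $Z_j$ is reported. Any reported $t\in Z_j$ has $D(t)\ge D(\tau_j)$, which forces $|t-\tau_j|\le2\eta h/\sqrt{\Delta^*}$. This is less than $h/2$ with probability tending to one. Two such times would be less than $h$ apart, and with ties resolved they cannot both be reported.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
All statements below hold with probability tending to one, and the $o(1)$ terms are uniform over nodes. Let $V_1,V_2,V_3$ be the blocks of nodes under $f_1$, and let $M\subset V_1$ be the set of nodes that move. By Chebyshev's inequality, $|V_s|/n=1/3+o(1)$ and $1\le|M|\le2n^{1/4}$. In particular $|M|=o(qn)$.

Put $u=(5,4,3)$, $v=(4,3,3)$, $w=(3,3,5)$ and $m=(u+v)/2$. Identify a triple $x$ with the vector in $\mathbb R^n$ equal to $x_s/10$ on $V_s$, so that $300\ip xy=x\cdot y+o(1)$. The columns in $M$ contribute $o(1)$ to inner products. Apart from those columns, the matrices $P_1$, $P_2$ and $Q=(P_1+P_2)/2$ have rows $u,v,w$ on $V_1\setminus M$, $V_2$, $V_3$. On $M$ their rows are $u$, $v$ and $m$, respectively. The squared Euclidean distances between the triples are
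\[
|u-v|^2=2,\qquad|u-w|^2=9,\qquad|v-w|^2=5 .
\]
Thus $300\Delta^*=2+o(1)$ while $\Delta_D\to0$, and the assumptions hold with $\delta=1/4$, $L=1$ and $\gamma=2$. By \eqref{eq:pure}, $300D(\tau)=2+o(1)$, and there are no alarms with $|t-\tau|\ge2$.

Consider the window $\{\tau,\tau+1\}$, whose average has mean $Q$, and fix $i\in M$. The dot products of $m-u=-(m-v)$ with $u,v,w$ are $-4.5,-3.5,-3$. Those of $m-w$ are $3.5,1.5,-4$. Dot products with $m$ are averages of the first two and do not affect the maxima. Lemma \ref{lem:ip} with the origin $0$ therefore gives
\[
300\,\tilde d^2(i,j)=\begin{cases}4.5+o(1),& j\in(V_1\setminus M)\cup V_2,\\ 4+o(1),& j\in V_3.\end{cases}
\]
Since $|V_3|>qn+1$, it follows that $\N_i\subset V_3\cup M$.

The nodes of $V_3$ have a common row $p$ in $Q$. By Lemma \ref{lem:ip}, $\ip{a_j-p}{a_k-p}=o(1)$ for distinct $j,k\in V_3$. The other pairs in $\N_i\times\N_i$ form a vanishing fraction, because $|\N_i|\ge q(n-1)$, and each contributes at most $1$. Averaging gives $\|\tilde p_i-p\|=o(1)$, so $\|\tilde p_i-w\|=o(1)$.

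The statistic $D(\tau-1)$ compares this window with one in the first segment, and $D(\tau+1)$ compares it with one in the second. By Theorem \ref{thm:mnbs}, the estimates of row $i$ from those two windows are within $o(1)$ of $u$ and $v$. Hence
\[
300D(\tau-1)\ge9-o(1),\qquad300D(\tau)=2+o(1),\qquad300D(\tau+1)\ge5-o(1).
\]
With $h=2$ a local maximizer is compared only with the two adjacent times, so $\JLM=\{\tau-1,\tau+1\}$.
\end{proof}

\end{document}
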